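# Verifying Autonomous Correlated Equilibria Is PSPACE-Complete for Mixtures of Two Behavior Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-shot deviation principle reduces the incentive constraints of a forgiving correlated equilibrium to local ones (Zhang 2022). We show that, unless NP = PSPACE, no efficiently checkable principle of this kind exists for autonomous correlated equilibria. Given an explicit game tree and a signal that mixes two behavior profiles, it is PSPACE-complete to decide whether the signal is an exact autonomous correlated equilibrium. This holds even for two-player zero-sum games without chance in which one player makes a single binary move. On the same inputs, both the stronger forgiving concept and the weaker extensive-form concept can be verified in polynomial time. With three profiles, verifying a forgiving equilibrium becomes coNP-complete. Our hard instances have exponentially small incentives. For payoffs in $[0,1]$ and any number of profiles, we show that the gain from the best deviation can be estimated to inverse-polynomial accuracy in randomized quasi-polynomial time.

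## 1 Introduction

A player who is offered a mediator's advice would like to know whether she should follow it. In a normal-form game she checks one inequality for each pair of actions. In an extensive-form game, a mediator who keeps talking after a deviation may reveal something about the other players. A player may then disobey only to hear what the mediator says next.

Zhang (2022) compares three ways to treat such a player. In an *extensive-form* correlated equilibrium (von Stengel and Forges 2008), her recommendations stop. In an *autonomous* correlated equilibrium, named after Forges (1986), they continue. In a *forgiving* correlated equilibrium, they continue and must remain optimal to follow. Each concept refines the one before it. For the first and third, Zhang decomposes global regrets into local ones and builds adaptive procedures on the decompositions. The autonomous concept is described as having polynomially many relevant constraints, but it is reached only through its forgiving refinement.

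We ask whether the autonomous concept has a local description of its own. To make the question precise, we study how hard it is to verify a given signal. If the signal is an explicit list of pure profiles, few recommendation histories occur and backward induction suffices. We consider mixtures of behavior profiles, the usual output format of algorithms for extensive-form correlation (see Zhang and Sandholm 2024). Sections 4 and 5 prove the following classification for exact equilibria of explicit games with perfect recall. Its first row is standard.

| Concept | One profile | Two profiles | Three or more |
|---|---|---|---|
| Extensive-form | P | P | P |
| Autonomous | P | **PSPACE-complete** | **PSPACE-complete** |
| Forgiving | P | P | **coNP-complete** |

Thus a single hidden coin flip makes the middle concept PSPACE-complete while both of its neighbors remain easy. Section 3.3 gives an unconditional separation: autonomous equilibria can require doubly exponentially many linear inequalities in the signal. Section 6 shows how far the hardness extends. In a game with $N$ nodes and payoffs in $[0,1]$, the best deviation gain can be estimated within $\varepsilon$ in randomized time $\exp(O(\log^4(N/\varepsilon)))$ times a polynomial in the input length.

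Earlier work concerns finding equilibria. Morrill et al. (2021) and Song, Mei and Bai (2022) learn against deviations that keep receiving recommendations, at a cost exponential in the depth or in the number of deviations. Zhang and Sandholm (2024) show that the three concepts have the same outcomes and that some forgiving equilibrium can be found in polynomial time. They call the autonomous concept *full EFCE* and note that it is von Stengel and Forges's original definition. Our result shows that the original and the customary definitions differ sharply when a particular signal has to be checked. Cheval et al. (2025) prove PSPACE-hardness of optimizing over normal-form correlated equilibria with many players. Their difficulty lies in the search for a signal, whereas our signal is given. We know of no earlier lower bound for verifying autonomous or forgiving equilibria.

The deviator faces a partially observed control problem. Such problems are PSPACE-hard (Papadimitriou and Tsitsiklis 1987), even with a static hidden state (Steimle, Kaufman and Denton 2021). Those reductions use many hidden states and exponentially many action sequences, while an explicit game tree has at most $N$ action sequences. With two hidden states, the closest results we know are NP-hardness for two-environment decision processes (Raskin and Sankur 2014) and #P-hardness of the total variation distance between two product distributions (Bhattacharyya et al. 2023). Braverman and Pasricha (2014) obtain PSPACE-hardness from nested expectations and positive parts in option pricing.

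Our reduction writes the recursion of Savitch (1970) as a stopping problem and stores the computation in one likelihood ratio. It uses the prime encoding familiar from Subset Product (Garey and Johnson 1979) and the independence of the binary digits of an exponential variable (Marsaglia 1971).

## 2 Notation

Games are finite, have perfect recall, and are given as trees with $N\ge2$ nodes. All numbers are rationals written in binary. Our lower bounds use no chance moves. In our upper bounds, chance may be included as a further player with fixed behavior and no incentive constraints.

We follow the notation of Zhang (2022). Infoset $I$ belongs to player $P(I)$ and has actions $A(I)$. The infosets where she may move next after playing $b$ form $Succ(I,b)$. A pure profile $s$ recommends $s(I)$ at $I$. The *signal history* $S(s,I)$ lists the recommendations at her own infosets on the way to $I$, ending with $s(I)$.

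Let $O(s,I)$ indicate that $I$ is on the path of $s$. Let $R(s,I)$ indicate that $P(I)$ can reach $I$ when the others follow $s$.

A *deviation plan* $d$ chooses an action for each of a player's infosets and each signal history there. Let $u(I,d,s)$ be her payoff if she plays to reach $I$ and then uses $d$, while the others follow $s$. Let $u(I,s)$ be the same payoff when she obeys from $I$ onward.

A *signal* $h$ is a distribution over pure profiles. A *$k$-mixture* is a signal given by weights $\lambda_\omega$ and behavior profiles $\beta_\omega$, for $\omega=0,\dots,k-1$. The mediator draws $\omega$ from $\lambda$ without announcing it, and then draws each $s(I)$ independently from $\beta_\omega(\cdot\mid I)$.

All of our examples have the same form. Player 2 moves first and only once. Player 1 then moves without observing that choice. The game is zero-sum, and we list only the payoffs of player 1. A *corridor* is a sequence of her infosets, each with actions $0$ (*go on*) and $1$ (*leave*), in which going on leads to the next infoset.

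## 3 Correlating Signals and Their Constraints

### 3.1 Three Equilibria

**Definition 3.1** (Autonomous, Forgiving and Extensive-Form Correlated Equilibria). For $X\in\{O,R\}$, consider the inequalities
$$\sum_s h(s)\,X(s,I)\,\mathbb 1(S(s,I)=\vec a)\,\big(u(I,d,s)-u(I,s)\big)\le0\qquad\text{for all }I,\vec a,d.\tag{1}$$
The signal $h$ is an *autonomous* correlated equilibrium (ACE) if (1) holds with $X=O$, and a *forgiving* one (FCE) if (1) holds with $X=R$. It is an *extensive-form* one (EFCE) if (1) holds with $X=O$ for all plans that ignore the signal history.

**Definition 3.2** (Deviation Gain). Let $\Delta(h)\ge0$ be the largest expected gain that any player obtains by using a deviation plan from the start of the game while the others obey.

### 3.2 The Deviator's Problem

Fix a player. For convenience, give her a dummy first infoset with a single action. A *state* is a pair $\sigma=(I,\vec a)$ for which the event
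$$\mathcal E_\sigma=\{R(s,I)=1,\ S(s,I)=\vec a\}$$
has positive probability. When she plays $b$ at $\sigma$, draw $s$ from $h$ conditioned on $\mathcal E_\sigma$, and let the others follow $s$ until her next state or a leaf. By perfect recall, the events $\mathcal E_\sigma$ are nested along every play. We therefore have a Markov decision process whose deterministic policies are the deviation plans, with the same expected payoffs.

**Lemma 3.1.** *A signal is an FCE if and only if obedience is optimal from every state of every player. It is an ACE if and only if $\Delta(h)=0$.*

*Proof.* With $X=R$, the left side of (1) is $\Pr(\mathcal E_\sigma)$ times the advantage of $d$ over obedience from $\sigma$. This proves the first claim.

Now take $X=O$. The gain of a plan $d$ is the sum of the left sides of (1) over the states at which $d$ disobeys for the first time. Hence an ACE has $\Delta(h)=0$. Conversely, suppose (1) fails at $(I,\vec a,d)$. The plan that uses $d$ from that state onward and obeys elsewhere gains exactly the left side of (1). ∎

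For a $k$-mixture, the process is explicit. Let $p_\omega(\sigma)$ be the product of the probabilities that $\beta_\omega$ gives to the entries of $\vec a$. For an infoset or leaf $v$, let $R_\omega(v)$ be the probability under $\beta_\omega$ that the others allow her to reach $v$. Then
$$\Pr(\mathcal E_\sigma)=\sum_\omega\lambda_\omega\, p_\omega(\sigma)\,R_\omega(I).\tag{2}$$
A leaf $v$ below $I$ has weight $\sum_\omega\lambda_\omega p_\omega(\sigma)R_\omega(v)$ at $\sigma$. Each transition probability is a ratio of these quantities and can be computed in polynomial time.

### 3.3 Counting the Constraints

The regret against any fixed deviation is a linear function of $h$. We first ask how many such functions are needed to describe the ACEs.

**Proposition 3.2.** *For every $n\ge1$ there is a game with $O(n)$ nodes and payoffs in $[-1,1]$ with the following property. Any system of linear inequalities in $h$, without auxiliary variables, that accepts every ACE and rejects every signal with $\Delta(h)\ge1/8$ has at least $\exp(2^{n-4})$ members.*

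*Proof.* Player 2 chooses $\omega\in\{0,1\}$, and player 1 enters a corridor $I_0,\dots,I_n$. Leaving at $I_0$ pays $3/8$, and leaving later pays $0$. Going on at $I_n$ pays $2\omega-1$.

For $f:\{0,1\}^{n-1}\to\{0,1\}$, let $B_f=\{x\in\{0,1\}^n:x_n=f(x_1,\dots,x_{n-1})\}$. The signal $h_f$ recommends leaving at $I_0$, a uniform string $x$ at $I_1,\dots,I_n$, and $\omega=\mathbb 1(x\in B_f)$. Player 1 can walk to $I_n$ and go on exactly when $x\in B_f$. This earns $1/2$, so $\Delta(h_f)\ge1/8$.

Under $(h_f+h_g)/2$, her best payoff after going on at $I_0$ is $2^{-n}|B_f\cap B_g|$. If $f$ and $g$ differ on at least a quarter of their inputs, this is at most $3/8$. Player 2 is indifferent, so the midpoint is then an ACE. No inequality of the system can reject both $h_f$ and $h_g$, since it would also reject their midpoint.

By Hoeffding's inequality, at most an $\exp(-2^{n-1}/8)$ fraction of functions lie within relative distance $1/4$ of a given one. A greedy choice gives at least $\exp(2^{n-4})$ pairwise distant functions. ∎

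In the same game, $O(n^2)$ inequalities describe the EFCEs, and the $2^{n+2}$ local inequalities of the next section describe the FCEs.

## 4 From Local Regrets to Verification

### 4.1 Upper Bounds

By backward induction, obedience is optimal from every state if and only if no change of a single action improves it at any state. This is the one-shot deviation principle of Zhang (2022, Proposition 4.3).

Let $q_\omega(I,b)$ be the counterfactual value of $b$ at $I$ under $\beta_\omega$. That is, it is the expectation of $R(s,I)$ times the payoff from reaching $I$, playing $b$, and then obeying. Given $\omega$, the signal history is independent of all other recommendations. So a $k$-mixture is an FCE exactly when
$$\sum_\omega\lambda_\omega\,p_\omega(\sigma)\,\big(q_\omega(I,b)-q_\omega(I,a)\big)\le0\tag{3}$$
for every $\sigma=(I,\vec a)$ and $b\in A(I)$, where $a$ is the last entry of $\vec a$.

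**Proposition 4.1.** *For $k$-mixtures with $k$ part of the input, verifying an EFCE is in P, verifying an FCE is in coNP, and verifying an ACE is in PSPACE. Verifying an FCE is in P for $k\le2$, and verifying an ACE is in P for $k=1$.*

*Proof.* For an EFCE, each pair $(I,a)$ has only one signal history compatible with $O(s,I)=1$. Compute the leaf weights at that state, and find the best continuation that ignores signals by backward induction over infosets.

For an FCE, a violated instance of (3) is a certificate that can be checked in polynomial time.

Now let $k=2$ and fix $I,a,b$. The left side of (3) is linear in the vector $(P_0,P_1)$ of probabilities of the recommendations before $I$. Every such vector is a nonnegative combination of the two nonzero ones with the largest and smallest ratio $P_1/P_0\in[0,\infty]$. The largest ratio is obtained by maximizing $\beta_1/\beta_0$ separately at each earlier infoset, ignoring actions that neither profile uses. Each maximizer has $\beta_1>0$, so the resulting vector is nonzero. The smallest ratio is found symmetrically. Two signal histories therefore suffice for each $(I,a,b)$.

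For an ACE, compute the optimal value of each player's process by depth-first recursion, multiplying the value of each state by (2). The depth is at most $N$. The resulting numbers are bounded by the largest absolute payoff, and the product of all input denominators is a common denominator. Polynomial space thus suffices to decide whether $\Delta(h)=0$. If $k=1$, a player's recommendations are independent of the others' play, so an ordinary best response is an optimal plan. ∎

### 4.2 Circuits as Likelihood Ratios

Both hardness proofs use the following encoding.

**Lemma 4.2.** *Given a Boolean circuit $\Psi$, one can compute in polynomial time positive integers $r_1,\dots,r_m,\Theta$ with the following property. For each input $w$, the number of strings $x=(w,y)\in\{0,1\}^m$ with $\prod_i r_i^{x_i}=\Theta$ equals $\Psi(w)$.*

*Proof.* Write $\Psi$ with NAND gates. For each gate, let $y$ contain a value bit $g$ and a slack bit $g'$. If the gate's inputs are $a$ and $b$, impose
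$$a+b+2g+g'=3.$$
For each $(a,b)$ this has exactly one solution, and in it $g=\mathrm{NAND}(a,b)$. Also impose that the output bit equals $1$. For each $w$, the system has exactly $\Psi(w)$ solutions $y$.

Write the $e$-th equation as $\sum_i c_{ei}x_i=c_e$, and let $\mathfrak p_e$ be the $e$-th prime. Set $r_i=\prod_e\mathfrak p_e^{c_{ei}}$ and $\Theta=\prod_e\mathfrak p_e^{c_e}$. By unique factorization, the product equals $\Theta$ exactly when every equation holds. ∎

Given such integers, define
$$Z_j=\prod_{i\le j}r_i^{x_i},\qquad D_j=\prod_{i\le j}\frac{1+r_i}2,\qquad C_j=\prod_{i>j}\frac{1+r_i^2}2 .$$
Suppose that, given $\omega$, the bits $x_i$ are independent with
$$\Pr(x_i=1\mid\omega)=\frac{r_i^\omega}{1+r_i^\omega}.\tag{4}$$
Then the probabilities of the prefix $x_1,\dots,x_j$ under $\omega=0,1,2$ are, respectively,
$$2^{-j},\qquad 2^{-j}Z_j/D_j,\qquad 2^{-j}C_jZ_j^2/C_0.\tag{5}$$

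### 4.3 Forgiving Equilibria with Three Profiles

**Proposition 4.3.** *Verifying an FCE is coNP-complete for $k$-mixtures for every $k\ge3$, even in two-player zero-sum games without chance.*

*Proof.* Profiles can be repeated, so it suffices to treat $k=3$. Apply Lemma 4.2 to a circuit $\Psi$. Player 2 chooses $\omega\in\{0,1,2\}$, and player 1 enters a corridor $I_1,\dots,I_{m+1}$. Leaving always pays $0$. Going on at $I_{m+1}$ pays $1-\Theta^2$, $2\Theta D_m$ or $-C_0$ for $\omega=0,1,2$.

The three profiles have equal weight. Profile $\omega$ recommends $\omega$ to player 2, the bits (4) at $I_1,\dots,I_m$, and leaving at $I_{m+1}$.

Obedience pays $0$, and so does every one-shot deviation except the one at $I_{m+1}$. By (5), the left side of (3) for that deviation is
$$\tfrac13\,2^{-m}\big(1-(Z_m-\Theta)^2\big).$$
Since $Z_m$ and $\Theta$ are integers, this is positive exactly when $Z_m=\Theta$. The signal is therefore an FCE if and only if $\Psi$ is unsatisfiable. ∎

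## 5 Main Construction

Verifying an FCE only requires evaluating obedient play after each local change. In an ACE, obedience need not be optimal after a deviation, so the verifier has to find the value of optimal play there. We show that this value can encode any computation in polynomial space.

**Theorem 5.1.** *It is PSPACE-complete, under polynomial-time many-one reductions, to decide whether an equally weighted mixture of two behavior profiles is an exact ACE. This holds for two-player zero-sum games without chance in which every infoset has two actions and player 2 has one infoset.*

We reduce from the following problem: given a circuit $F:\{0,1\}^n\to\{0,1\}^n$ and strings $c_0,c_0'$, decide whether the iterate $F^{2^n}(c_0)$ equals $c_0'$. This problem is PSPACE-complete. To see hardness, let $F$ be the step map of a polynomial-space machine whose unique accepting configuration is a fixed point.

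We first turn the problem into a stopping problem with rewards quadratic in $Z_j$. By (5), a leaf can only supply an affine reward when there are two profiles. We then obtain the square from a further guess about $\omega$.

### 5.1 A Stopping Problem

Consider strings $(w_1,e_1,\dots,w_n,e_n)$ with $w_t\in\{0,1\}^n$ and $e_t\in\{0,1\}$. Intuitively, $w_t$ proposes a midpoint of the computation, and $e_t$ selects the half to examine next. Define
$$(c_t,c_t')=\begin{cases}(c_{t-1},w_t)&\text{if }e_t=0,\\ (w_t,c'_{t-1})&\text{if }e_t=1,\end{cases}\qquad\qquad \chi_t=\mathbb 1\big(F^{2^{n-t}}(c_t)=c_t'\big).$$
The answer we want is $\chi_0$. The bit $\chi_n$ is computed from the string by a circuit of polynomial size. Apply Lemma 4.2 to this circuit, so that $x=(w_1,e_1,\dots,w_n,e_n,y)\in\{0,1\}^m$.

Call $j$ a *checkpoint* if $x_j$ is the last bit of some $w_t$. Going on at checkpoint $j$ costs a fee of $2^{j-m}$. Let $\varphi_j$ be the sum of the fees at checkpoints strictly before $j$.

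**Lemma 5.2.** *Suppose uniform bits $x_1,\dots,x_m$ are revealed in order. After seeing $x_j$, a player may stop and receive $C_jZ_j^2-\varphi_j$. If she never stops, she receives $2\Theta Z_m-\Theta^2+1-\varphi_m$. Her optimal expected reward is $C_0+2^{-m}\chi_0$.*

*Proof.* The process $C_jZ_j^2$ is a martingale that starts at $C_0$ and ends at $Z_m^2$. By optional stopping, subtracting it from the rewards lowers the value of every rule by $C_0$. After this subtraction, stopping at $j$ pays $-\varphi_j$, and never stopping pays $1-(Z_m-\Theta)^2-\varphi_m$.

In the new problem, write the optimal value given $x_{\le j}$ as $2^{j-m}E_j(x_{\le j})-\varphi_j$. Then $E_m=\mathbb 1(Z_m=\Theta)$, and for $0\le j<m$,
$$E_j(x_{\le j})=\max\Big\{0,\ E_{j+1}(x_{\le j},0)+E_{j+1}(x_{\le j},1)-\mathbb 1(j\text{ is a checkpoint})\Big\}.$$
Away from checkpoints, this is simply the sum of the two nonnegative terms.

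We claim that $E_{t(n+1)}=\chi_t$. For $t=n$, the left side counts the strings $y$ with $Z_m=\Theta$, so the claim is Lemma 4.2. If the claim holds for $t$, then
$$E_{(t-1)(n+1)}=\sum_{w\in\{0,1\}^n}\max\Big\{0,\ \mathbb 1\big(F^{2^{n-t}}(c_{t-1})=w\big)+\mathbb 1\big(F^{2^{n-t}}(w)=c'_{t-1}\big)-1\Big\}.$$
Exactly one $w$ satisfies the first condition. Its term equals $\chi_{t-1}$, and all other terms vanish. By induction $E_0=\chi_0$. ∎

### 5.2 Squaring a Likelihood Ratio

**Lemma 5.3.** *Let $p\ge1$ be an integer, $\eta=2^{-p}$ and $\ell=2p$. In time polynomial in $p$, one can compute rationals $\rho_0,\dots,\rho_{\ell-1}\in(0,1]$ such that, with $\theta(\xi)=\prod_i\rho_i^{\xi_i}$,*
$$\Big|\,2\eta\sum_{\xi\in\{0,1\}^\ell}\theta(\xi)\,\big(z-\theta(\xi)\big)^+-z^2\Big|\le3\eta\qquad\text{for all }z\in[0,1].$$

*Proof.* Choose $\rho_i\in(0,1]$ within $4^{-\ell}$ of $\exp(-2^i\eta)$. Put $g(\theta)=\theta(z-\theta)^+$ and $f(t)=g(e^{-t})$. Then
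$$\int_0^\infty f(t)\,dt=\int_0^1(z-\theta)^+\,d\theta=\frac{z^2}2.$$
We pass from this integral to $\eta\sum_\xi g(\theta(\xi))$ in three steps.

1. Truncating the integral at $2^\ell\eta=1/\eta$ changes it by at most $e^{-1/\eta}\le\eta/2$.
2. The function $f$ is unimodal with values in $[0,1/4]$, so its total variation is at most $1/2$. The Riemann sum $\eta\sum_{0\le a<2^\ell}f(a\eta)$ is therefore within $\eta/2$ of the truncated integral.
3. If $\xi$ is the binary expansion of $a$, then $|\theta(\xi)-e^{-a\eta}|\le\ell4^{-\ell}$. Since $g$ is $1$-Lipschitz on $[0,1]$, replacing each $f(a\eta)$ by $g(\theta(\xi))$ changes the sum by at most $\eta\ell2^{-\ell}\le\eta/2$.

Adding these errors and doubling gives the bound. ∎

### 5.3 The Game

Let $\bar Z=\prod_ir_i$. Choose the least $p\ge1$ with $3\eta C_0\bar Z^2\le2^{-m-2}$, and apply Lemma 5.3. This $p$ is polynomial in the input length. Define
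$$G_0=\prod_i(1+\rho_i^2),\qquad G_1=\prod_i(1+\rho_i),\qquad\kappa_j=2\eta C_j\bar Z^2,\qquad\gamma=\tfrac12\big(C_0+2^{-m-1}\big).$$

Player 2 chooses $\omega\in\{0,1\}$, and player 1 enters a main corridor $I_0,I_1,\dots,I_m$. For each $j\ge1$, leaving at $I_j$ takes her into a side corridor $J_{j,0},\dots,J_{j,\ell-1}$. The game ends as follows.

| Last move | Payoff if $\omega=0$ | Payoff if $\omega=1$ |
|---|---|---|
| Leave at $I_0$ | $\gamma$ | $\gamma$ |
| Go on at $I_m$ | $1-\Theta^2-\varphi_m$ | $2\Theta D_m$ |
| Leave at $J_{j,i}$ | $-\varphi_j$ | $0$ |
| Go on at $J_{j,\ell-1}$ (*bet*) | $-\varphi_j-\kappa_jG_0$ | $\kappa_jG_1D_j/\bar Z$ |

The signal mixes two profiles with equal weight. Profile $\omega$ recommends $\omega$ to player 2 and leaving at $I_0$ to player 1. At $I_j$, for $j\ge1$, it recommends a bit $x_j$ drawn as in (4). At $J_{j,i}$ it recommends a bit $\xi_i$ that equals $1$ with probability $\rho_i^{2-\omega}/(1+\rho_i^{2-\omega})$.

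The game has perfect recall and $O(m\ell)$ nodes. The game and the signal can both be computed in polynomial time.

### 5.4 Proof of Hardness

*Proof of Theorem 5.1.* Membership in PSPACE is part of Proposition 4.1.

When player 1 obeys, she receives $\gamma$ whatever player 2 does, so player 2 cannot gain. Let $U$ be the best expected payoff of player 1 after going on at $I_0$. By Lemma 3.1, the signal is an ACE if and only if $U\le\gamma$.

A plan that goes on at $I_0$ consists of a stopping rule in the main corridor and a way of playing each side corridor. If it never leaves the main corridor on the string $x$, then by (5) this string contributes
$$\tfrac12\,2^{-m}\big(2\Theta Z_m-\Theta^2+1-\varphi_m\big)$$
to her expected payoff.

Suppose instead that it leaves at $I_j$ on the prefix $x_{\le j}$. All exits of the side corridor pay the same, so the only thing that matters is the set of strings $\xi$ on which she bets. Every set is available, since she sees all of $\xi$ by waiting until $J_{j,\ell-1}$.

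Never betting contributes $-\frac12 2^{-j}\varphi_j$. The string $\xi$ has probability $\theta(\xi)^2/G_0$ under $\omega=0$ and $\theta(\xi)/G_1$ under $\omega=1$. By (5), betting on $\xi$ adds
$$\tfrac12\,2^{-j}\,\kappa_j\,\theta(\xi)\big(Z_j/\bar Z-\theta(\xi)\big).$$
She does best to bet exactly when this is positive. Apply Lemma 5.3 with $z=Z_j/\bar Z$. The best contribution of the prefix is
$$\tfrac12\,2^{-j}\big(C_jZ_j^2-\varphi_j+\mathrm{err}\big),\qquad|\mathrm{err}|\le3\eta C_j\bar Z^2\le2^{-m-2},$$
where we used $C_j\le C_0$.

Thus $2U$ is the value of the stopping problem of Lemma 5.2 with each reward changed by at most $2^{-m-2}$. It follows that
$$\big|2U-C_0-2^{-m}\chi_0\big|\le2^{-m-2}.$$
So $U<\gamma$ if $\chi_0=0$, and $U>\gamma$ if $\chi_0=1$. Since PSPACE is closed under complement, the theorem follows. ∎

### 5.5 Consequences

**Corollary 5.4.** *Consider $2$-mixtures in the games of Theorem 5.1.*

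1. *Unless $\mathrm{NP}=\mathrm{PSPACE}$, the ACEs are not characterized by any family of constraints that have names of polynomial length and can be checked in polynomial time from the name, the game and the signal.*
2. *Unless $\mathrm{NP}^{\#\mathrm P}=\mathrm{PSPACE}$, no polynomial bounds the size of the smallest circuit that computes a profitable plan whenever one exists.*

*Proof.* In the first case, the name of a violated constraint would certify that a signal is not an ACE. In the second, we could guess the circuit and compute its gain with a #P oracle. Indeed, that gain is a sum, over leaves and signal histories, of efficiently computable rationals with a common denominator. ∎

With a third profile the side corridors are unnecessary, and we obtain a statement about sequential testing.

**Corollary 5.5.** *Computing the exact value of a finite-horizon Bayesian stopping problem is PSPACE-hard with three equally likely hypotheses, conditionally independent binary observations with time-dependent laws, and rewards that depend only on the hypothesis and the stopping time (which may be "never").*

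*Proof.* Use the observations (4). For $\omega=0,1,2$, let stopping at $j$ pay $(-\varphi_j,\,0,\,C_0)$, and let never stopping pay $(1-\Theta^2-\varphi_m,\,2\Theta D_m,\,0)$. By (5) and Lemma 5.2, the value is $(C_0+2^{-m}\chi_0)/3$. ∎

## 6 Approximate Variation

If the payoffs above are rescaled to $[0,1]$, the profitable deviations gain an exponentially small amount. The next result shows that the hardness cannot be extended to inverse-polynomial gains, unless all of PSPACE has randomized quasi-polynomial algorithms.

**Theorem 6.1.** *Consider a game with $N$ nodes, any number of players and payoffs in $[0,1]$. Given a $k$-mixture $h$, for any $k$, and $\varepsilon\in(0,1/2)$, a randomized algorithm estimates $\Delta(h)$ within $\varepsilon$ with probability at least $2/3$. Its running time is $\exp(O(\log^4(N/\varepsilon)))$ times a polynomial in the input length.*

Sparse sampling (Kearns, Mansour and Ng 2002) would take time exponential in the depth. For optimal stopping, the scheme of Goldberg and Chen (2018) avoids this, but its running time is exponential in a power of $1/\varepsilon$.

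Like Grill et al. (2019), we smooth the Bellman equation. We also use the local quadratic convergence of regularized policy iteration (see Cen et al. 2022). The additional observation is that, in an explicit tree, both the bias of the smoothing and the constant in the quadratic convergence are governed by $\log N$, whatever the depth. This lets us remove the smoothing in polylogarithmically many stages.

### 6.1 Regularized Values

Fix a player and her process from Section 3.2, and let $L=\log_2N$. Define
$$\nu(I,b)=1+\sum_{I'\in Succ(I,b)}\nu(I'),\qquad\nu(I)=\sum_b\nu(I,b),\qquad\mu(b\mid I)=\frac{\nu(I,b)}{\nu(I)}.$$
The policy $\mu$ is a balanced strategy of the kind used by Farina, Kroer and Sandholm (2020). We have $\nu(I)\le N$, and $\nu(I')\le\nu(I,b)$ for $I'\in Succ(I,b)$. Along any play $I_1,b_1,I_2,b_2,\dots$, telescoping gives
$$\prod_j\frac1{\mu(b_j\mid I_j)}\le N.\tag{6}$$
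At each infoset, fix an action $b^*$ that maximizes $\mu$, and call the other actions *light*. A light action has $\mu\le1/2$. By (6), every play contains at most $L$ light actions.

**Definition 6.1** (Regularized Values). For a randomized policy $\pi$ and $\tau\ge0$, the *return* of a play is its payoff minus $\tau\sum_{\sigma'}\mathrm{KL}(\pi(\cdot\mid\sigma')\,\|\,\mu)$, summed over the states where $\pi$ acts. Let $Q_\tau^\pi(\sigma,b)$ be the expected return from playing $b$ at $\sigma$ and following $\pi$ afterward. Let $Q_\tau=\max_\pi Q^\pi_\tau$.

The value of $Q_0$ at the dummy first state is the payoff of the best plan.

**Lemma 6.2.** *We have $0\le Q_\tau\le1$ and $\|Q_\tau-Q_{\tau'}\|_\infty\le L|\tau-\tau'|$. Suppose further that $\tau>0$, that $\|\hat Q-Q_\tau\|_\infty\le\delta\le\tau/2$, and that $\pi(b\mid\sigma)\propto\mu(b\mid I)\,e^{\hat Q(\sigma,b)/\tau}$. Then*
$$\|Q_\tau^\pi-Q_\tau\|_\infty\le4L\delta^2/\tau.$$

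*Proof.* Returns are at most $1$, and the policy $\mu$ has nonnegative returns. This gives the first claim.

Next, $\mathrm{KL}(\pi\|\mu)\le\mathbb E_{b\sim\pi}\ln(1/\mu(b))$ at every state. By (6), the expected sum of these divergences lies in $[0,L]$ for every policy. This gives the second claim.

For the third, put $V_\tau(\sigma)=\tau\ln\sum_b\mu(b\mid I)e^{Q_\tau(\sigma,b)/\tau}$ and $\pi_\tau\propto\mu\, e^{Q_\tau/\tau}$. At each state, every distribution $\pi$ over actions satisfies
$$\mathbb E_{b\sim\pi}Q_\tau(\sigma,b)-\tau\,\mathrm{KL}(\pi\|\mu)=V_\tau(\sigma)-\tau\,\mathrm{KL}(\pi\|\pi_\tau).$$
Backward induction shows that $\pi_\tau$ is optimal and that
$$Q_\tau(\sigma,b)-Q^\pi_\tau(\sigma,b)=\tau\,\mathbb E\sum_{\sigma'}\mathrm{KL}\big(\pi(\cdot\mid\sigma')\,\|\,\pi_\tau(\cdot\mid\sigma')\big),\tag{7}$$
where the sum runs over the later states visited under $\pi$.

At one such state, let $e_b=(Q_\tau(\sigma',b)-\hat Q(\sigma',b))/\tau$ and $Y_b=e_b-e_{b^*}$. Then $\pi_\tau(b)\propto\pi(b)e^{Y_b}$, with $Y_{b^*}=0$ and $|Y_b|\le2\delta/\tau\le1$. Therefore
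$$\mathrm{KL}(\pi\|\pi_\tau)=\ln\mathbb E_\pi e^{Y}-\mathbb E_\pi Y\le\mathbb E_\pi\big[e^Y-1-Y\big]\le\mathbb E_\pi Y^2\le\frac{4\delta^2}{\tau^2}\,\pi(\text{light}\mid\sigma').$$
The expected sum of $\pi(\text{light}\mid\sigma')$ is the expected number of light actions, which is at most $L$. Substituting in (7) proves the claim. ∎

### 6.2 Procedure

Set
$$\tau_0=16L,\qquad\tau_{t+1}=\Big(1-\frac1{64L^2}\Big)\tau_t,\qquad\delta_t=\frac{\tau_t}{16L}.$$
Let $T$ be the first index with $\tau_T\le\varepsilon/(2L)$. Then $T=O(L^2\log(L/\varepsilon))$.

We define random tables $\hat Q_0,\dots,\hat Q_T$, indexed by states and actions. Let $\hat Q_0=0$. Given $\hat Q_t$, let $\pi_t\propto\mu\, e^{\hat Q_t/\tau_t}$. To obtain $\hat Q_{t+1}(\sigma,b)$, simulate $K$ independent plays that start with $b$ at $\sigma$ and then follow $\pi_t$. Average their returns at parameter $\tau_t$, and clip the result to $[0,1]$. Each entry uses its own random bits. The number $K$ is chosen below.

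The tables are never built in full. We request only the entry of $\hat Q_T$ at the dummy first state. Any other entry is computed recursively when it is first needed, and is then stored.

### 6.3 Proof of Accuracy

*Proof of Theorem 6.1.* Computing entries on demand does not change the distribution of the output, so we analyze the full tables.

Each table has at most $N2^N$ entries. Returns lie in an interval of length at most $1+16NL^2$, and $\delta_t\ge\varepsilon/(32L^2)$ for $t<T$. Apply Hoeffding's inequality conditionally on the preceding table, and take a union bound over all entries. For some $K=\mathrm{poly}(N/\varepsilon)$, with probability at least $1-1/(3N)$, every average used in every $\hat Q_{t+1}$ is within $\delta_t/4$ of its mean.

A play has at most $N$ steps. Hence computing probabilities, exponentials and logarithms to $O(\log(N/\varepsilon))$ bits keeps each mean within $\delta_t/8$ of $Q^{\pi_t}_{\tau_t}$.

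On the event above, we claim that $\|\hat Q_t-Q_{\tau_t}\|_\infty\le\delta_t$ for all $t$. This holds for $t=0$, since $\delta_0=1$. If it holds for $t$, Lemma 6.2 gives
$$\|Q_{\tau_t}^{\pi_t}-Q_{\tau_t}\|_\infty\le\frac{4L\delta_t^2}{\tau_t}=\frac{\delta_t}4,\qquad\|Q_{\tau_t}-Q_{\tau_{t+1}}\|_\infty\le\frac{\tau_t}{64L}=\frac{\delta_t}4.$$
Clipping cannot increase the error. Adding the sampling and rounding errors gives
$$\|\hat Q_{t+1}-Q_{\tau_{t+1}}\|_\infty\le\tfrac78\delta_t\le\delta_{t+1}.$$

The output is therefore within $\delta_T+L\tau_T\le\varepsilon$ of the payoff of the best plan. Subtract the obedient payoff, which can be computed exactly. Taking the maximum over the at most $N$ players who move gives the required estimate of $\Delta(h)$.

Each entry requests at most $KN$ entries of the preceding table, and each transition can be sampled in polynomial time by Section 3.2. The number of entries computed is at most $(KN+1)^T=\exp(O(\log^4(N/\varepsilon)))$. ∎

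We do not know whether this running time can be made polynomial.
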